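# On the Price of an Unknown Attack Size in Security Games with Additive Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-sum security game with additive utility in which an attacker strikes $k$ targets and a defender protects any $d$. Emadi and Bhattacharya solve this game in linear time, but their defender strategy depends on $k$. We determine how far this dependence can be removed. The benchmark is a defender who has $d$ resources and knows $k$, and all bounds are worst-case over the number of targets and their costs. For one strategy with $d+\ell$ resources, we find the exact ratio achievable for all $k$ at once, and we attain it in linear time from sorted costs. A list of $p$ strategies can match the benchmark for every $k$ if and only if $\ell\ge d/(4p)$. Without extra resources, the best ratio for $p$ strategies is $\Theta(d^{1/(3p-1)})$. It becomes $\Theta(d^{1/(2p)})$ if the defender can be confined to an arbitrary family of sets of size at most $d$.

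**Keywords:** Security Game, Zero-Sum Game, Lower Bound, Resource Augmentation.

## 1 Introduction

Security games describe how a defender should randomize a few resources over many targets when an adversary chooses where to strike [1]. In the additive zero-sum version, each of $m$ targets has a cost. The attacker selects $k$ targets, the defender selects $d$, and the defender pays for the attacked targets that it left unprotected. A defender knows its own budget $d$, but it seldom knows $k$.

Algorithms for this game take both budgets as input. In [2], Korzhyk, Conitzer and Parr compute a Nash equilibrium of the nonzero-sum version in quadratic time. In [3], Emadi and Bhattacharya characterize the saddle points of the zero-sum version and obtain a linear-time algorithm for sorted costs. In [4], Clanin and Bhattacharya classify the nonzero-sum equilibria. In [5], De Nittis and Gatti consider an unknown number of attacks in a patrolling model, and show that a wrong guess can forfeit all of the defender's utility.

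A key observation in [3] is that the defender minimizes the sum of the $k$ largest expected losses. Minimizing such sums for all $k$ together has been studied in resource allocation. In [6], Goel and Meyerson develop simultaneous approximation through majorization. In [7], Gupta, Moondra and Singh trade the size of a list of solutions, called a *portfolio*, against its approximation ratio. The closest result to ours is due to Wan [8], who proves the exact ratio $(1+\sqrt m)/2$ for fractional scheduling on $m$ related machines. His problem is the case $m=d+1$ of the security game. In that case one extra resource protects everything, and two strategies suffice to be optimal for all $k$, so the trade-offs below do not arise.

In this paper, we ask how far the strategies of [3] can be made independent of $k$. Let $R_p(d,\ell)$ be the worst-case ratio between the loss with a portfolio of $p$ strategies, each using $d+\ell$ resources, and the value of the game with $d$ resources. We prove that

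$$R_1(d,\ell)=\sup_{n=1,2,\dots}\Big(1-\frac{\ell}{n}\Big)\frac{1+\sqrt{1+d/n}}{2},$$

$$R_p(d,\ell)=1\iff \ell\ge \frac d{4p},\qquad\quad R_p(d,\ell)=\Theta\Big(\max\Big\{1,\frac d{\ell+1}\Big\}^{1/(3p-1)}\Big),$$

with absolute constants in the last estimate. Thus a quarter more resources, rounded up, replaces all knowledge of $k$, and nothing less does. Each bit of information about $k$ halves this threshold. We also show that the exponent $1/(3p-1)$ depends on the structure found in [3]: under arbitrary scheduling constraints the tight exponent is $1/(2p)$.

Section 2 formulates the problem, and Section 3 develops the structural properties. Section 4 computes $R_1$, and Section 5 treats portfolios. Section 6 concludes.

## 2 Problem Formulation: Security Game with Unknown Attack Size

Let $1\le d<m$, and label the targets so that $\phi_1\ge\dots\ge\phi_m>0$. This reverses the order used in [3], where $k$ and $d$ are called $k_a$ and $k_d$.

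A mixed strategy of the defender matters only through the probabilities $\beta_i$ that target $i$ is *unprotected*. With at most $D$ resources, the attainable vectors form the polytope

$$\mathcal B_D=\Big\{\beta\in[0,1]^m:\ \sum_i(1-\beta_i)\le D\Big\},$$

because this polytope has $0/1$ vertices for integer $D$. We call $\beta_i\phi_i$ the *exposure* of target $i$. The expected loss $L_k(\beta)$ against a best attack on $k$ targets is the sum of the $k$ largest exposures. With $x^+=\max\{x,0\}$, we have the standard identity [9]

$$L_k(\beta)=\min_{a\ge0}\Big(ka+\sum_i(\beta_i\phi_i-a)^+\Big).\tag{1}$$

The value of the game is $v_k=\min_{\beta\in\mathcal B_d}L_k(\beta)>0$.

A saddle-point strategy for the wrong $k$ can be poor. Take $d$ targets of cost $1$ and one of cost $H<1$. For $k=m$, the optimal strategy leaves the last target unprotected. For $k=1$, that strategy loses $H=(1+dH)v_1$.

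For integers $p\ge1$ and $\ell\ge0$, define

$$R_p(d,\ell)=\sup_{m,\phi}\ \min_{\beta^1,\dots,\beta^p\in\mathcal B_{d+\ell}}\ \max_{1\le k\le m}\ \min_{1\le g\le p}\frac{L_k(\beta^g)}{v_k}.$$

For $p=1$ the defender knows nothing about $k$. In general, it receives one of $p$ messages about $k$ before it plays. Equal costs with $k=m\to\infty$ show that $R_p(d,\ell)\ge1$.

## 3 Structural Properties of the Defender's Strategy

We first place saddle-point strategies for all $k$ on one path. Define

$$C_j=\sum_{i\le j}\frac1{\phi_i},\qquad u_j=j-\phi_jC_j,\qquad a_j=\frac{j-d}{C_j}\quad(j\ge d).$$

Since $u_{j+1}=j-\phi_{j+1}C_j$, we have $0=u_1\le u_2\le\cdots$ and $u_{d+1}<d$. Let $h\ge d+1$ be the largest index with $u_h<d$.

For $j\ge2$, put $\delta_j=1/C_{j-1}-1/C_j=1/(\phi_jC_{j-1}C_j)$. Clearing denominators gives, for every real $z$,

$$\frac{j-z}{C_j}-\frac{j-1-z}{C_{j-1}}=(z-u_j)\,\delta_j.\tag{2}$$

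Taking $z=d$ and using the definition of $h$, we obtain

$$0=a_d<a_{d+1}<\dots<a_h<\phi_h,\qquad \phi_i\le a_h\ \text{ for } i>h.\tag{3}$$

For $d<j\le h$, set $u(z)=u_j$ on $(a_{j-1},a_j]$. For $a\in[a_{j-1},a_j]$, define

$$\beta^a_i=\begin{cases}a/\phi_i,& i<j,\\ j-d-aC_{j-1},& i=j,\\ 1,& i>j.\end{cases}$$

The $j$th entry falls from $1$ to $a_j/\phi_j$ on this interval. Hence $a\mapsto\beta^a$ is a well-defined, continuous, piecewise affine path in $[0,1]^m$, and each $\beta^a$ uses exactly $d$ resources. Let

$$G(a)=\sum_i(\beta_i^a\phi_i-a)^+.$$

The next lemma is a parametric form of the structure in [3, Section 5]. We give a direct proof.

**Lemma 1.** *Let $0\le a\le a_h$.*

(a) *Under $\beta^a$, the exposure is $a$ for $i\le d$, at least $a$ for $d<i\le h$, and $\phi_i$ for $i>h$.*

(b) $\displaystyle G(a)=\int_a^{a_h}(h-u(z))\,dz+\sum_{i>h}(\phi_i-a)^+$.

(c) *Let $a(k)$ be the smallest minimizer of $ka+G(a)$ on $[0,a_h]$. Then $v_k=ka(k)+G(a(k))=L_k(\beta^{a(k)})$, and $a(k)$ is nonincreasing in $k$.*

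*Proof.* Let $a\in[a_{j-1},a_j]$. Then $\beta_j^a\phi_j-a=\phi_j(j-d-aC_j)\ge0$. Together with (3), this gives (a) and

$$G(a)=\phi_j(j-d-aC_j)+\sum_{i>j}(\phi_i-a)^+.\tag{4}$$

The contribution of the targets $i\le h$ to $G$ is continuous and vanishes at $a_h$. Its slope is $-\phi_jC_j-(h-j)=-(h-u_j)$. This proves (b).

For (c), take any $\beta\in\mathcal B_d$. For $i\le j$,

$$(\beta_i\phi_i-a)^+\ge\frac{\phi_j}{\phi_i}(\beta_i\phi_i-a)=\phi_j\Big(1-\frac a{\phi_i}\Big)-\phi_j(1-\beta_i).$$

For $i>j$,

$$(\beta_i\phi_i-a)^+\ge(\phi_i-a)^+-\phi_j(1-\beta_i).$$

Summing and using (4) gives $\sum_i(\beta_i\phi_i-a)^+\ge G(a)$. For $a>a_h$, the expression in (1) is at least $ka_h=ka_h+G(a_h)$. Therefore $v_k\ge ka(k)+G(a(k))$, and (1) shows that $\beta^{a(k)}$ attains this bound. Finally, adding the optimality inequalities for $k$ and $k'$ gives $(k'-k)(a(k')-a(k))\le0$. ∎

Next we merge a whole segment of the path into one strategy, at the expense of extra resources. For $0\le u\le d$ and $1\le i\le d$, let $\chi_i(u)$ be the length of $[i-1,i]\cap[u,d]$. Let $C(u)$ be the piecewise linear interpolation of $C_0=0,C_1,\dots,C_d$. Then

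$$\sum_{i\le d}\chi_i(u)=d-u,\qquad\sum_{i\le d}\frac{1-\chi_i(u)}{\phi_i}=C(u).\tag{5}$$

For an interval $I=[a',a'']\subseteq[0,a_h]$, define $\gamma^I$ by

$$\gamma_i^I\phi_i=a'+\int_{a'}^{a''}\chi_i(u(z))\,dz\quad(i\le d),\qquad \gamma^I_i=\beta_i^{a''}\quad(i>d).$$

Note that $0\le\gamma^I\le\beta^{a''}$ coordinatewise. Put $E(I)=\int_IC(u(z))\,dz$.

**Lemma 2.** *We have $\sum_i(1-\gamma_i^I)=d+E(I)$, and $L_k(\gamma^I)\le v_k$ whenever $a(k)\in I$.*

*Proof.* For $i\le d$,

$$\beta_i^{a''}-\gamma_i^I=\int_I\frac{1-\chi_i(u(z))}{\phi_i}\,dz,$$

so the first claim follows from (5).

Now let $a\in I$, and split $\sum_i(\gamma_i^I\phi_i-a)^+$ into three parts. For $i\le d$, the $i$th term is at most $\int_a^{a''}\chi_i(u(z))\,dz$, because $0\le\chi_i\le1$. These terms total at most $\int_a^{a''}(d-u(z))\,dz$. By Lemma 1(a,b) at $a''$, the terms with $d<i\le h$ total

$$\int_{a''}^{a_h}(h-u(z))\,dz+(h-d)(a''-a).$$

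The remaining terms are $(\phi_i-a)^+$ for $i>h$. By Lemma 1(b), the whole sum is at most $G(a)$. Take $a=a(k)$ and apply (1) and Lemma 1(c). ∎

The extra resources can be bounded independently of the costs. Write $\sigma_n=\sqrt{1+d/n}$.

**Lemma 3.** *If $d<w\le h$ and $n=w-d$, then*

$$E([0,a_w])\le n-\frac{2n}{1+\sigma_n}=\frac d{(1+\sigma_n)^2}<\frac d4.$$

*Proof.* The function $C$ is convex, so $C(u)\le uC_d/d$. By (2) with $z=d$,

$$E([0,a_w])=\sum_{j=d+1}^w(a_j-a_{j-1})\,C(u_j)\le\frac{C_d}d\sum_{j=d+1}^wu_j(d-u_j)\,\delta_j.$$

Let $\mu=(\sqrt w-\sqrt n)^2$. Then $d+\mu=2\sqrt{\mu w}$, and hence

$$\mu(w-u)-u(d-u)=(u-\sqrt{\mu w})^2\ge0.$$

By (2) with $z=w$, the sum $\sum_{j=d+1}^w(w-u_j)\delta_j$ telescopes to $n/C_d$. Therefore

$$E([0,a_w])\le\frac{\mu n}d=n\,\frac{\sigma_n-1}{\sigma_n+1}.$$

The two stated forms follow from $n(\sigma_n^2-1)=d$. ∎

**Remark 1.** The saddle-point strategy $\beta^a$ equalizes the exposures of the $d$ most costly targets. Under $\gamma^I$, these exposures are instead ordered opposite to the costs.

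## 4 Computation of $R_1$

**Theorem 1.** *For all integers $d\ge1$ and $\ell\ge0$,*

$$R_1(d,\ell)=\sup_{n=1,2,\dots}\Big(1-\frac\ell n\Big)\frac{1+\sqrt{1+d/n}}2.\tag{6}$$

*Given sorted costs, Algorithm 1 finds a strategy within this ratio in $O(m)$ arithmetic operations.*

> **Algorithm 1.** One strategy for every attack size
>
> **Input:** $\phi_1\ge\dots\ge\phi_m>0$, $d$, $\ell$
>
> 1. Compute $C_j$, $u_j$, $h$ and $a_j$.
> 2. Compute $\gamma=\gamma^{[0,a_h]}$.
> 3. Set $\hat\rho=\max\big\{1,\ \max_{d<w\le h}\,(w-d-\ell)/\sum_{i\le w}\gamma_i\big\}$.
> 4. Return $\beta_i=\min\{1,\hat\rho\gamma_i\}$ for $i=1,\dots,m$.

*Proof.* Denote the right side of (6) by $\rho$. Letting $n\to\infty$ shows that $\rho\ge1$.

We begin with the lower bound, which extends the example with $n=1$ in [8]. Fix $n$. Take $d$ targets of cost $1$ and $n$ targets of cost $H=1/(1+\sigma_n)$. Protecting the first $d$ targets gives $v_m\le nH$. Equalizing all exposures gives $v_1\le nH/(dH+n)$.

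Let $\beta\in\mathcal B_{d+\ell}$. Let $B$ be the sum of its first $d$ entries, and $A$ the sum of the others. Then $A+B\ge n-\ell$, $L_m(\beta)=B+HA$ and $L_1(\beta)\ge HA/n$. With $\theta=n(1-H)/H$, we obtain

$$L_m(\beta)+\theta L_1(\beta)\ge n-\ell,\qquad v_m+\theta v_1\le n\,\frac{dH^2+n}{dH+n}=\frac{2n}{1+\sigma_n}.\tag{7}$$

So the ratio is at least $(1-\ell/n)(1+\sigma_n)/2$ at $k=1$ or at $k=m$. Hence $R_1(d,\ell)\ge\rho$.

For the upper bound, take any instance. Let $d<w\le h$ and $n=w-d$. The strategy $\gamma^{[0,a_w]}$ protects only the targets $1,\dots,w$, and on them it is coordinatewise at most $\gamma$. Lemmas 2 and 3 give

$$\sum_{i\le w}\gamma_i\ge w-d-E([0,a_w])\ge\frac{2n}{1+\sigma_n}.$$

Thus $\hat\rho\le\rho$. By Lemma 2, the output satisfies $L_k(\beta)\le\hat\rho L_k(\gamma)\le\rho v_k$ for every $k$.

It remains to count resources. The sequence $\gamma_i$ is nondecreasing and equals $1$ for $i>h$. So the targets with $\beta_i<1$ are $1,\dots,w$ for some $0\le w\le h$. If $w\le d$, then $\beta\in\mathcal B_d$. Otherwise, by Step 3,

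$$\sum_i(1-\beta_i)=w-\hat\rho\sum_{i\le w}\gamma_i\le d+\ell.$$

Steps 1, 3 and 4 take linear time. In Step 2, we have $\gamma_i\phi_i=\sum_{j=d+1}^h(a_j-a_{j-1})\chi_i(u_j)$ for $i\le d$. As $i$ grows, each $\chi_i(u_j)$ changes at most twice. A difference array and one pass of prefix sums therefore compute $\gamma$ in linear time. ∎

**Corollary 1.** $R_1(d,0)=(1+\sqrt{d+1})/2$.

*Proof.* For $\ell=0$, the supremum in (6) is attained at $n=1$. ∎

The lower bound in Corollary 1 is Wan's [8]. The corollary shows that further targets never make the ratio worse.

**Remark 2.** A known prior on $k$ does not improve the worst case. For the prior with weights proportional to $\theta$ and $1$ on $k=1$ and $k=m$, inequality (7) gives the same lower bound on $\mathbb E L_k(\beta)/\mathbb E v_k$.

## 5 Portfolio Analysis: Trading Information for Resources

We first determine exactly when $p$ strategies can match the informed defender.

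**Theorem 2.** *$R_p(d,\ell)=1$ if and only if $\ell\ge d/(4p)$.*

*Proof.* Suppose that $\ell\ge d/(4p)$. Split $[0,a_h]$ into $p$ closed intervals with equal values of $E$. By Lemma 3, each value is below $d/(4p)$. By Lemma 2, the $p$ strategies $\gamma^I$ belong to $\mathcal B_{d+\ell}$, and for every $k$ one of them loses at most $v_k$.

Now suppose that $\ell<d/(4p)$. Choose $n$ so large that $c=n/(n+d/2)$ satisfies $\ell<cd/(4p)$. Put $c_g=gc/p$ for $0\le g\le p$. The instance consists of:

- $d$ *major* targets of cost $2$;
- $n$ *middle* targets of cost $1$;
- for each level $g=1,\dots,p$, a set of $d$ *minor* targets of cost $c_g$.

For $0\le g\le p$, let $X_g$ contain the middle targets and all minor targets of level above $g$. Let $M_g$ be the total cost of $X_g$, and let $k_g=|X_g|+d$.

An informed defender can use $\beta_i=c_g/2$ on the major targets, $\beta_i=1-dc_g/(2n)$ on the middle targets, and $\beta_i=1$ elsewhere. This takes $d$ resources. Since $c_g\le c$, all exposures in $X_g$ are at least $c_g$, and all others are at most $c_g$. Hence

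$$v_{k_g}\le\Big(M_g-\frac{dc_g}2\Big)+dc_g=M_g+\frac{dc_g}2.$$

Let $\beta\in\mathcal B_{d+\ell}$, and let $B$ be the sum of its entries on the major targets. At most $B+\ell$ resources remain for the other targets, whose costs are at most $1$. An attack on $X_g$ and the major targets shows that

$$L_{k_g}(\beta)\ge M_g+2B-(B+\ell).$$

For $g\ge1$, an attack on $X_g$ and the minor targets of level $g$ shows that

$$L_{k_g}(\beta)\ge M_g+dc_g-(B+\ell).$$

The second bound also holds for $g=0$, by the first. Consequently,

$$L_{k_g}(\beta)\le v_{k_g}\implies\Big|B-\frac{dc_g}2\Big|\le\ell.$$

The $p+1$ points $dc_g/2$ are spaced $cd/(2p)>2\ell$ apart. So each strategy meets the benchmark for at most one $k_g$, and every portfolio of $p$ strategies has ratio above $1$. The minimum over portfolios is attained by compactness, so $R_p(d,\ell)>1$. ∎

Below this threshold, we determine the ratio up to an absolute constant.

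**Theorem 3.** *Let $Z=\max\{1,d/(\ell+1)\}^{1/(3p-1)}$. Then $Z/34\le R_p(d,\ell)\le12Z$.*

*Proof.* The upper bound is proved in Appendix A. For the lower bound, put

$$q=\max\{1,2\ell\},\qquad r=\big\lfloor(d/q)^{1/(3p-1)}\big\rfloor.$$

If $r\le1$, then $Z<2\sqrt2$, and $R_p(d,\ell)\ge1$ suffices. Otherwise $r\ge2$ and $r\ge 2Z/(3\sqrt2)$. For $0\le g\le p$, define

$$k_g=qr^{3p-1-2g},\qquad n_g=qr^{g-1},\qquad V_g=k_gn_g.$$

Then $n_g\le k_g\le d$, $2n_g\le d$, and $V_{g-1}=rV_g$ for $g\ge1$. Take $d$ major targets of cost $d$. For $g=1,\dots,p$, add a class of $n_g$ targets of cost $rk_g$. The total cost of class $g$ is $V_{g-1}$.

An informed defender facing $k_g$ attacks can protect classes $1,\dots,g$ with certainty. This takes $t=n_1+\dots+n_g\le2n_g$ resources, which it obtains by leaving each major target unprotected with probability $t/d$. Thus

$$v_{k_g}\le k_gt+\sum_{j>g}V_{j-1}\le4V_g.$$

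In a portfolio of ratio $\tau$, some strategy $\beta$ has ratio at most $\tau$ at two sizes $k_g$ and $k_j$ with $g<j$. Let $A$ and $B$ be the sums of its entries on class $j$ and on the major targets, respectively. Then

$$A+B\ge n_j-\ell\ge n_j/2.$$

Attacking all of class $j$ gives $rk_jA\le4\tau V_j$, so $A\le4\tau n_j/r$. The average exposure of a major target is $B$. Hence $k_gB\le4\tau V_g$, and $B\le4\tau n_g\le4\tau n_j/r$. It follows that $\tau\ge r/16\ge Z/34$. ∎

For $\ell=0$ and $p=1,2,3$, the ratio grows like $d^{1/2}$, $d^{1/5}$ and $d^{1/8}$. Any constant ratio requires $\Omega(\log d)$ strategies.

Finally, suppose that the defender must mix over a prescribed family of sets. Each set contains at most $d$ targets, and none contains all targets. Define $v_k$ relative to this family. Let $S_p(d)$ be the worst-case ratio of a best portfolio of $p$ strategies, over all such families and all positive costs.

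**Theorem 4.** *$d^{1/(2p)}/22\le S_p(d)\le1+d^{1/(2p)}$.*

*Proof.* See Appendix B. ∎

## 6 Conclusion

We have measured how far the saddle-point strategies of the additive zero-sum security game can be made independent of the attack size. The ratio for one strategy is exact, as is the resource threshold $d/(4p)$ for $p$ strategies. In the remaining cases the ratio is determined up to an absolute constant.

Two questions remain. One is the exact value of $R_p(d,\ell)$ for $p\ge2$ and $\ell<d/(4p)$. The other is which scheduling constraints preserve the exponent $1/(3p-1)$. Matroid constraints are a natural first case.

## References

1. Kiekintveld, C., Jain, M., Tsai, J., Pita, J., Ordóñez, F., Tambe, M.: Computing optimal randomized resource allocations for massive security games. In: AAMAS (2009)
2. Korzhyk, D., Conitzer, V., Parr, R.: Security games with multiple attacker resources. In: IJCAI (2011)
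3. Emadi, H., Bhattacharya, S.: On the characterization of saddle point equilibrium for security games with additive utility. arXiv:2007.14478 (2020)
4. Clanin, J., Bhattacharya, S.: Additive security games: structure and optimization. arXiv:2208.02298 (2022)
5. De Nittis, G., Gatti, N.: Facing multiple attacks in adversarial patrolling games with alarmed targets. arXiv:1806.07111 (2018)
6. Goel, A., Meyerson, A.: Simultaneous optimization via approximate majorization for concave profits or convex costs. Algorithmica 44 (2006)
7. Gupta, S., Moondra, J., Singh, M.: Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230 (2023)
8. Wan, L.: Simultaneous approximation for scheduling problems. arXiv:1304.4073 (2013)
9. Ogryczak, W., Tamir, A.: Minimizing the sum of the $k$ largest functions in linear time. Information Processing Letters 85 (2003)

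## Appendix A: Proof of the Upper Bound in Theorem 3

Set $\rho=2Z\ge2$ and $\kappa(k)=\min\{k,d\}$, and put $\phi_i=0$ for $i>m$. For integers $0\le t\le\min\{h-d,d\}$, define

$$b_t=a_{d+t},\qquad\Psi_k(t)=\sum_{i=d+t+1}^{d+t+k}\phi_i.$$

The sequence $b_t$ is increasing, while $b_t/t=1/C_{d+t}$ is decreasing for $t\ge1$. The sum $\Psi_k(t)$ is nonincreasing in $t$ and nondecreasing in $k$.

**Rounding the optimum.** Let $a_{j(k)}$ be the point among $a_d,\dots,a_h$ nearest to $a(k)$, with ties broken downward. Put $t(k)=\min\{j(k)-d,d\}$, which is nonincreasing in $k$. We claim that

$$\kappa(k)\,b_{t(k)}\le2v_k,\qquad\Psi_k(t(k))\le2v_k.\tag{8}$$

The first inequality follows from $b_{t(k)}\le a_{j(k)}\le2a(k)$ and Lemma 1(a,c). For the second, it suffices to show that $\beta_i^{a(k)}\ge1/2$ for all $i>d+t(k)$.

If $j(k)\le2d$, this holds because $\beta^{a(k)}$ is a convex combination of two strategies with weight at least $1/2$ on $\beta^{a_{j(k)}}$. If $j(k)>2d$, then $a(k)\ge a_{2d}=d/C_{2d}\ge\phi_{2d}/2$. By Lemma 1(a), each target $i>2d$ then has exposure at least $\min\{\phi_i,a(k)\}\ge\phi_i/2$. This proves (8).

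**Reduction to intervals.** Let $J_k$ be the set of indices $t$ that satisfy both of the following conditions:

(i) $\Psi_k(t)\le2\rho v_k$;

(ii) $t\le\ell$ or $\kappa(k)b_t\le2\rho v_k$.

By monotonicity and (8), $J_k$ is an interval of integers containing $t(k)$.

We associate a strategy in $\mathcal B_{d+\ell}$ with each $t$. If $t\le\ell$, protect the first $d+t$ targets with certainty; the loss is $\Psi_k(t)$. Otherwise use $\beta^{b_t}$; since $d+t\le2d$, the loss is at most $2\kappa(k)b_t+\Psi_k(t)$. In both cases the loss is at most $6\rho v_k=12Zv_k$ whenever $t\in J_k$.

It is therefore enough to find $p$ points that together meet all the intervals $J_k$. Repeatedly choose the smallest right endpoint of an interval not yet met. If $p$ points do not suffice, this procedure finds pairwise disjoint intervals $J_{k_0},\dots,J_{k_p}$, ordered from left to right. We show that these cannot exist.

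**Growth along disjoint intervals.** Write

$$t_g=t(k_g),\qquad\kappa_g=\kappa(k_g),\qquad W_g=2v_{k_g},\qquad s_g=W_g/\kappa_g.$$

Since $t_0<\dots<t_p$, we have $k_0>\dots>k_p$. For $g<p$, let $e_g=1+\max J_{k_g}$, so that $t_g<e_g\le t_{g+1}$. The index $e_g$ satisfies (i) for $k_g$, so it must violate (ii). The index $e_g-1$ satisfies (ii) for $k_{g+1}$, so it must violate (i). That is,

$$e_g\ge\ell+1,\qquad b_{e_g}>\rho s_g,\qquad\Psi_{k_{g+1}}(e_g-1)>\rho W_{g+1}.\tag{9}$$

Combining (8) and (9) gives

$$s_{g+1}\ge b_{t_{g+1}}\ge b_{e_g}>\rho s_g,\qquad W_g\ge\Psi_{k_g}(t_g)\ge\Psi_{k_{g+1}}(e_g-1)>\rho W_{g+1}.$$

Hence

$$\kappa_g>\rho^2\kappa_{g+1}.\tag{10}$$

We also have $b_{e_g}>\rho s_g\ge\rho b_{t_g}$. Since $b_t/t$ is decreasing, it follows that $e_g>\rho t_g$; this is trivial if $t_g=0$. As $t_g\ge e_{g-1}$ for $g\ge1$, the index $e=e_{p-1}$ satisfies

$$e\ge\rho^{p-1}(\ell+1),\qquad e-t_{p-1}\ge e/2.\tag{11}$$

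**The last two intervals.** By (10), $\kappa_p<d$, so $\kappa_p=k_p$. The largest term of $\Psi_{k_p}(e-1)$ is $\phi_{d+e}$. Thus (9) gives

$$\phi_{d+e}>\rho s_p>\rho^2s_{p-1}.$$

The sum $\Psi_{k_{p-1}}(t_{p-1})$ contains at least $\nu=\min\{k_{p-1},e-t_{p-1}\}$ terms of size at least $\phi_{d+e}$. By (8), it is at most $\kappa_{p-1}s_{p-1}$. Therefore $\kappa_{p-1}>\rho^2\nu$. This rules out $\nu=k_{p-1}$, so $\nu=e-t_{p-1}$. Now (10) and (11) yield

$$d\ge\kappa_0\ge\rho^{2(p-1)}\kappa_{p-1}>\tfrac12\rho^{3p-1}(\ell+1)\ge d,$$

a contradiction. ∎

## Appendix B: Proof of Theorem 4

**Upper bound.** We combine a geometric grid of attack sizes, as in [6, 7], with the case distinction in [8, Lemma 12]. Put $\rho=d^{1/(2p)}$. Divide the integers $1,\dots,\min\{d,m\}$ into at most $p$ intervals $[k',k'']$ with $k''\le\rho^2k'$. Both $L_k(\beta)$ and $v_k$ are nondecreasing in $k$, while $L_k(\beta)/k$ and $v_k/k$ are nonincreasing.

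Fix one interval, and let $k$ lie in it. If $v_{k''}\le\rho v_{k'}$, choose $\beta$ optimal for $k''$. Then $L_k(\beta)\le v_{k''}\le\rho v_k$. Otherwise choose $\beta$ optimal for $k'$. Then

$$\frac{L_k(\beta)}k\le\frac{v_{k'}}{k'}\le\rho\,\frac{v_{k''}}{k''}\le\rho\,\frac{v_k}k.$$

For $k>d$, let $\beta$ be the strategy chosen for attack size $d$, and let $\beta^*$ be optimal for $k$. We have

$$\beta_i\phi_i\le\beta_i^*\phi_i+(1-\beta_i^*)\beta_i\phi_i.$$

The weights $1-\beta_i^*$ lie in $[0,1]$ and sum to at most $d$. Hence $L_k(\beta)\le v_k+L_d(\beta)\le(1+\rho)v_k$.

**Lower bound.** Put $r=\lfloor(d/(2p))^{1/(2p)}\rfloor$, and note that $(2p)^{1/(2p)}\le\sqrt2$. If $r\le1$, the bound $S_p(d)\ge1$ suffices. Otherwise $r\ge2$ and $r\ge2d^{1/(2p)}/(3\sqrt2)$.

For $g=0,\dots,p$, create a group with one target of cost $r^{2p-g}$ and $r^{2p}$ targets of cost $r^g$. A permitted set consists of all groups but one. Its size is $p(r^{2p}+1)\le d$. For $k_g=r^{2p-2g}$, leaving group $g$ unprotected gives $v_{k_g}\le2r^{2p-g}$.

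Let a strategy leave group $j$ unprotected with probability $\lambda_j$, and suppose that its ratio at $k_g$ is at most $\tau$. For $j<g$, attack the single target of cost $r^{2p-j}$ in group $j$. For $j>g$, attack $k_g$ targets of cost $r^j$ in group $j$. In either case,

$$\lambda_j\le2\tau r^{-|j-g|}.$$

Thus $\sum_{j\ne g}\lambda_j\le8\tau/r$. In a portfolio of ratio $\tau$, some strategy has ratio at most $\tau$ at two different sizes $k_g$ and $k_{g'}$. It then also satisfies $\lambda_g\le2\tau/r$. Since the $\lambda_j$ sum to $1$, we obtain $\tau\ge r/10\ge d^{1/(2p)}/22$. ∎
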